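# A Short Proof of the Convergence Criterion for GMRES(m)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strikwerda and Stodder showed that, for a nonsingular matrix $A$ and in exact arithmetic, GMRES(m) converges from every initial vector exactly when no nonzero vector $v$ is orthogonal to all of $Av,\ldots,A^mv$. We prove this, for real or complex matrices, by maximizing one inner product over a compact set of pairs of vectors. The proof uses neither the Arnoldi process nor any continuity property of the GMRES residual. Its constant is the best possible reduction factor for one cycle, and the convergence estimate of Strikwerda and Stodder follows as well.

**Keywords:** restarted GMRES, stalling, worst-case GMRES.

**AMS(MOS) classifications:** 65F10

## 1. Introduction.

The GMRES method of Saad and Schultz [5] solves a nonsingular system $Ax=b$ by minimizing the residual over a Krylov space. Restarting it after every $m$ steps gives GMRES(m). A cycle of GMRES(m) never increases the norm of the residual, but it may leave a nonzero residual unchanged, and the method is then said to stall.

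We say that GMRES(m) converges if the iterates tend to $A^{-1}b$ for every initial vector. Strikwerda and Stodder [6, Theorem 3.1] characterized the matrices for which this happens. They examine the first row of the Hessenberg matrix of the Arnoldi process and use a perturbation argument to show that a cycle reduces the residual. A separate computation [6, Theorem 6.1] gives a geometric rate in terms of a constant $\rho_m$, whose positivity under the criterion is stated in a remark.

The shortest earlier argument known to us uses the worst-case GMRES value

$$\Psi_m(A)=\max_{\|v\|=1}\ \min_{p}\|p(A)v\|, \tag{1.1}$$

where $p$ has degree at most $m$ and $p(0)=1$. One first determines when the inner minimum equals 1. One then shows that this minimum is continuous in $v$, or at least upper semicontinuous, and finally applies compactness of the sphere. The continuity, and the characterization of $\Psi_m(A)=1$ by a generalized field of values, are in Faber, Joubert, Knill, and Manteuffel [2, Proposition 2.2 and Theorem 2.7], which we cite following [3]. Related work includes that of Joubert [4] and Zítko [8] on restarting, and that of Zavorin, O'Leary, and Elman [7] on complete stagnation.

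That argument is already short. We simplify it by removing the inner minimum, and with it the need to know how the minimum depends on $v$. The old and new residuals are treated as two independent vectors, subject only to $m$ orthogonality conditions. These conditions define a closed set, and the criterion becomes the case of equality in the Cauchy-Schwarz inequality.

The two relations (2.1) on which the proof rests are standard. The closest use of them that we know is by Faber, Liesen, and Tichý [3, Theorem 2.1], who combine them with the Cauchy-Schwarz inequality to prove $\Psi_m(A)=\Psi_m(A^T)$. Also standard is the duality behind the proof, which expresses the distance to a subspace as a maximum over its orthogonal complement. Our contribution is to take the maximum over pairs as the starting point. We have not seen the criterion proved in this way.

Section 2 describes the method, and section 3 contains the whole proof of the criterion. The remaining sections are not needed for that proof. Section 4 gives an example, section 5 shows that our constant is optimal, and section 6 derives the estimate of [6].

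## 2. Description of GMRES(m).

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $A$ be a nonsingular $N\times N$ matrix over $\mathbb F$, and let $m\ge1$. All vectors lie in $\mathbb F^N$ and all spans are over $\mathbb F$. We use the inner product $(u,v)=v^*u$ and the Euclidean norm, and we assume exact arithmetic.

A cycle of GMRES(m) starts from an iterate $x$ with residual $r=b-Ax$. It adds to $x$ the vector of

$$\mathcal K(r)=\operatorname{span}\{r,Ar,\ldots,A^{m-1}r\}$$

that makes the norm of the new residual $s$ least. This description includes the case in which the Arnoldi process ends early, since the vectors it has generated then already span $\mathcal K(r)$. We write $x^k$ and $r^k$ for the iterate and residual after $k$ cycles.

By this definition, $r-s$ is the orthogonal projection of $r$ on $A\mathcal K(r)=\operatorname{span}\{Ar,\ldots,A^mr\}$. So $s$ is orthogonal to each of these vectors and to $r-s$, that is,

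$$(s,A^jr)=0\quad\text{for } 1\le j\le m,\qquad\text{and}\qquad \|s\|^2=(s,r). \tag{2.1}$$

## 3. Stalling and Convergence of GMRES(m).

**Theorem 3.1** (Strikwerda and Stodder). *Let $A$ be nonsingular. GMRES(m) converges for every initial vector if and only if*

$$\mathcal V_m=\{v\in\mathbb F^N:(v,A^jv)=0\ \text{ for }\ 1\le j\le m\}$$

*contains only the zero vector. In that case there is a $\theta<1$, depending only on $A$, $m$, and $\mathbb F$, such that $\|r^{k+1}\|\le\theta\|r^k\|$ for all $k$. Otherwise the method stalls at every nonzero residual in $\mathcal V_m$.*

**Proof.**

If $r$ is a nonzero vector in $\mathcal V_m$, its projection on $A\mathcal K(r)$ is zero. Started from $x^0=A^{-1}(b-r)$, the method therefore has residual $r$ after every cycle.

Now suppose that $\mathcal V_m=\{0\}$, and set

$$\theta=\max\big\{\,|(u,v)|\ :\ \|u\|\le1,\ \|v\|\le1,\ (u,A^jv)=0\ \text{ for }\ 1\le j\le m\,\big\}. \tag{3.1}$$

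The admissible pairs form a closed and bounded set containing $u=v=0$, so the maximum exists. We have $\theta<1$. Indeed, by the Cauchy-Schwarz inequality, $|(u,v)|\le1$, with equality only if $u$ and $v$ are parallel unit vectors, and the constraints would then put $v$ in $\mathcal V_m$.

Let a cycle take $r$ to $s\ne0$, so that $r\neq0$ also. By (2.1), the pair $u=s/\|s\|$, $v=r/\|r\|$ is admissible, and

$$\|s\|^2=(s,r)\le\theta\,\|s\|\,\|r\|. \tag{3.2}$$

Thus $\|s\|\le\theta\|r\|$ in every cycle. Hence $r^k\to0$ and $x^k=A^{-1}(b-r^k)\to A^{-1}b$. ∎

The definition (3.1) and the inequality (3.2) do not require $\mathcal V_m=\{0\}$. From now on, $\theta_m(A)$ denotes the number (3.1) for any nonsingular $A$. If $v$ is a unit vector in $\mathcal V_m$, the choice $u=v$ gives $\theta_m(A)=1$. So $\theta_m(A)<1$ is equivalent to $\mathcal V_m=\{0\}$.

## 4. An Example.

The following example shows why the proof must do more than establish a decrease in each cycle. Take $\mathbb F=\mathbb R$, $m=1$, and

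$$A=\begin{pmatrix}1&0\\0&J\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

Let $r$ have first component $a\ne0$ and remaining components $y\in\mathbb R^2$, with $y\ne0$. Since $(r,Ar)=a^2$ and $\|Ar\|=\|r\|$, the next residual is

$$s=r-\alpha Ar=\begin{pmatrix}(1-\alpha)a\\ y-\alpha Jy\end{pmatrix},\qquad \alpha=\frac{a^2}{\|r\|^2}\in(0,1).$$

We find that

$$\|s\|^2=(1-\alpha^2)\|r\|^2\qquad\text{and}\qquad\|y-\alpha Jy\|^2=(1+\alpha^2)\|y\|^2 .$$

Both parts of $s$ are again nonzero, so the residual norm decreases strictly in every cycle. Yet it never falls below the initial value of $\|y\|$. Here $\mathcal V_1$ is the plane $a=0$, which the residuals never enter.

Finite dimension is also needed for the uniform factor. Blechta [1, Remark 3.2] gives a unitary operator on $\ell^2$ for which one step reduces every nonzero residual, although there is no uniform reduction factor less than 1.

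## 5. The Best Constant.

Passing from residuals to all admissible pairs loses nothing.

**Theorem 5.1.** *Let $A$ be nonsingular. Then $\theta_m(A)$ is the largest value of $\|s\|$ produced by one cycle from a unit residual. That is, $\theta_m(A)=\Psi_m(A)$, with vectors and polynomials in (1.1) taken over $\mathbb F$.*

**Proof.**

By (3.2), $\|s\|\le\theta_m(A)$ for every unit residual. This settles the case $\theta_m(A)=0$. Otherwise, let $u$ and $v$ attain the maximum in (3.1). Both are unit vectors, since rescaling would otherwise increase $|(u,v)|$. Let $s$ be the residual obtained from $v$. The vector $v-s$ lies in $A\mathcal K(v)$, to which $u$ is orthogonal, so

$$\theta_m(A)=|(u,v)|=|(u,s)|\le\|s\|.\qquad ∎$$

Exchanging $u$ and $v$ in (3.1) replaces $A$ by $A^*$. Hence $\Psi_m(A)=\Psi_m(A^*)$, which recovers [3, Theorem 2.1] and implies [6, Theorem 5.6].

## 6. A Convergence Estimate.

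We now compare $\theta_m(A)$ with the constant of [6]. For a unit vector $v$, let $v^0=v,v^1,\ldots,v^{q-1}$ be the Arnoldi vectors, where $q=\dim\mathcal K(v)\le m$. We use only that they form an orthonormal basis of $\mathcal K(v)$. Define

$$\rho(v)=\frac{\sum_{j=0}^{q-1}|(v,Av^j)|^2}{\sum_{j=0}^{q-1}\|Av^j\|^2},\qquad \rho_m=\inf_{\|v\|=1}\rho(v).$$

This is the constant of [6, Theorem 6.1], written so as to allow for complex entries and for early termination of the Arnoldi process.

**Theorem 6.1.** *Let $A$ be nonsingular and let $\kappa=\|A\|\,\|A^{-1}\|$. Then*

$$\frac{1-\theta_m(A)^2}{m\kappa^2}\le\rho_m\le1-\theta_m(A)^2. \tag{6.1}$$

*Consequently $\|r^k\|^2\le(1-\rho_m)^k\|r^0\|^2$ for $k\geq 1$, and $\rho_m>0$ if and only if $\mathcal V_m=\{0\}$.*

**Proof.**

Let a cycle take the unit vector $v$ to $s$, and put $w=v-s$. Since $s$ is orthogonal to $A\mathcal K(v)$, which contains $w$, we have

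$$\|w\|^2=(w,v)=1-\|s\|^2\qquad\text{and}\qquad (v,Av^j)=(w,Av^j).$$

The last relation gives $|(v,Av^j)|^2\le\|w\|^2\|Av^j\|^2$. Summing over $j$, we obtain $\rho(v)\le\|w\|^2$.

For the lower bound, write $A^{-1}w=\sum_j\alpha_jv^j$, so that $\sum_j|\alpha_j|^2\le\|A^{-1}\|^2\|w\|^2$. Then

$$\|w\|^2=\sum_j\alpha_j(Av^j,v)\le\|A^{-1}\|\,\|w\|\Big(\sum_j|(v,Av^j)|^2\Big)^{1/2}.$$

The numerator of $\rho(v)$ is therefore at least $\|w\|^2/\|A^{-1}\|^2$, and its denominator is at most $m\|A\|^2$. Together,

$$\frac{1-\|s\|^2}{m\kappa^2}\le\rho(v)\le1-\|s\|^2 .$$

Taking the infimum over $v$ and using Theorem 5.1 gives (6.1). The remaining statements follow from (3.2) and the last paragraph of section 3. ∎

## 7. Conclusions.

For a nonsingular real or complex matrix, the convergence criterion for GMRES(m) follows from the orthogonality relations (2.1) and the single maximum (3.1). That maximum is exactly the worst-case reduction factor of a cycle. It also yields the estimate of Strikwerda and Stodder, together with a proof that their constant is positive whenever the criterion holds.
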